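\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}
\title{A Short Proof of the Lattice Coding Theorem for the Gaussian Two-way Two-relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the full-duplex Gaussian Two-way Two-relay Channel $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$, the end nodes exchange messages and every node hears only its neighbors. Song, Devroye, Shao and Ngo showed that lattice codes come within $\frac12\log 3$ bit of its symmetric capacity. We give a short proof of their theorem from first principles. One random linear map assigns a label to every integer vector. To send a label, a node picks a lattice point that carries it and meets the power constraint. A relay decodes the sum of the points it hears and forwards the label of that sum. The analysis needs only the inequalities of Markov and Chebyshev and a count of the integer points in a ball. It uses no existence theorem for good lattices, no Re-distribution Transform, and no condition on the ratios of the powers. It also reduces the gap to the symmetric capacity to $\frac12$ bit, for arbitrary powers and noise variances and for any fixed number of full-duplex relays on the line.
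\end{abstract}

\section{Introduction}
\label{sec:intro}

When two transmitters use points of one lattice, a receiver can remove the noise from their sum without separating them. With a single relay between two users, that sum need only be delivered to the users. With two relays in series, it must be re-encoded in a form that can be added to another signal and decoded again. The codebook of a relay then has to suit its own power, the noise at both of its neighbors, and the codebook of the node two hops away. This paper describes an elementary way to meet these demands together.

{\bf Past work.} Lattice schemes for a single relay are due to Wilson, Narayanan, Pfister and Sprintson \cite{Wilson} and to Nam, Chung and Lee \cite{Nam}. Zhang, Liew and Lam \cite{Zhang} showed how two flows can cross a chain of relays that forward finite-field sums. Nazer and Gastpar \cite{NG} developed the general correspondence between sums of lattice points and sums of messages.

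The theorem reproved here is the main result of Song, Devroye, Shao and Ngo \cite[Theorem 8]{Song}. Their proof starts from a nested pair of lattices with Rogers and Poltyrev goodness properties, and from the coding theorems of \cite{EZ,Nam}. It first treats powers for which $P_1/P_3$ and $P_2/P_4$ are squares of integers or their reciprocals. There a ``Re-distribution Transform'' returns each decoded sum to a scaled copy of the codebook. Other powers are lowered until they have this form, and the resulting gap is $\frac12\log3$ bit.

Several works offer other tools for parts of this argument. Ordentlich and Erez \cite{OE} give an elementary construction of nested lattices that are good for coding and for quantization, and Qi, Feng and Huang \cite{Qi} analyze nested lattice codes through nested linear codes. Compute-and-forward with unequal powers is studied in \cite{NCNC,Tan}, where transmitters have different shaping lattices. Closest to our encoder are the nested linear codes of Padakandla and Pradhan \cite{PP} and of Lim, Feng, Pastore, Nazer and Gastpar \cite{Lim}, in which a sender searches a coset for a typical word. The Gaussian results of \cite{Lim} are reached through a Markov lemma for linear codes and a quantization argument.

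{\bf Contributions.} Let $S$ be the smallest signal-to-noise ratio of the six links. We prove that all rates $R_a,R_b<[\frac12\log S]^+$ are achievable. This region contains that of \cite{Song} and is within $\frac12$ bit of the symmetric capacity. The proof is short for three reasons.
\begin{itemize}
\item All nodes label points by the same linear map, whatever their powers. Power only determines the ball in which a node looks for a point. No codebook is rescaled, so nothing has to be aligned or re-distributed.
\item Encoding and decoding both ask whether a random linear system has a solution in a ball. One lemma answers both questions and replaces the theory of good lattices.
\item The labels to be sent do not depend on the code, and the decoding error event does not depend on the points sent. A union bound therefore suffices, without dithers or joint typicality.
\end{itemize}
The ingredients are known. Averaging over mod-$p$ lattices is Loeliger's method \cite{Loeliger}, nested lattices are drawn from one random matrix in \cite{OE}, linear labels appear in \cite{NG,NCNC}, the coset search in \cite{PP,Lim,Qi}, and the forwarding of sums along a chain in \cite{Zhang,Song}. Our contribution is to combine them into a complete and short proof for this network.

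{\bf Outline.} Section \ref{sec:prelim} contains notation and two elementary lemmas, and Section \ref{sec:model} defines the channel. Section \ref{sec:block} constructs the code for one block. Section \ref{sec:main} proves the half-bit result and deduces the theorem of \cite{Song}. Section \ref{sec:extra} treats half-duplex nodes and longer lines, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries on lattices and notation}
\label{sec:prelim}

\subsection{Lattices from parity checks}

Logarithms have base 2, $[x]^+=\max(x,0)$, and $C(x)=\frac12\log(1+x)$. Norms are Euclidean and balls are closed. Let $v_n$ be the volume of a ball of radius $\sqrt n$ in $\mathbb{R}^n$. Such a ball contains a unit cube, so $v_n\ge1$.

Let $p$ be a prime. For a matrix $\mb M\in\F_p^{m\times n}$ and a vector $\mb x\in\Z^n$, the product $\mb{Mx}\in\F_p^m$ is computed modulo $p$. The set $\{\mb x\in\Z^n:\mb{Mx}=\mb 0\}$ is a subgroup of $\Z^n$ containing $p\Z^n$, and hence a lattice. Appending rows to $\mb M$ gives a sublattice.

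\subsection{Technical lemmas}

\begin{lemma}
\label{lem:count}
For $\rho\ge1$, a ball of radius $\rho\sqrt n$ in $\mathbb{R}^n$, with any center, contains at least $v_n(\rho-1)^n$ and at most $v_n(\rho+1)^n$ integer points.
\end{lemma}
\begin{IEEEproof}
The unit cubes centered at integer points tile $\mathbb{R}^n$ and have diameter $\sqrt n$. Those whose centers are in the ball cover the concentric ball of radius $(\rho-1)\sqrt n$ and lie in the concentric ball of radius $(\rho+1)\sqrt n$. Compare volumes.
\end{IEEEproof}

\begin{lemma}
\label{lem:hash}
Let $A\subset\Z^n$ be a set of nonzero vectors of norm less than $p/2$. Let $\mb M$ be uniform on $\F_p^{m\times n}$, fix $\mb s\in\F_p^m$, and let $K$ be the number of $\mb x\in A$ with $\mb{Mx}=\mb s$. Then
\begin{enumerate}
\item[(a)] $\Pr\{K>0\}\le |A|/p^m$;
\item[(b)] $\Pr\{K=0\}\le p^m/|A|$, provided that $\mb s\ne\mb 0$ and $A$ is nonempty.
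\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The elements of $A$ are distinct and nonzero modulo $p$. Each $\mb{Mx}$ is therefore uniform, so $E[K]=|A|/p^m$, and (a) is Markov's inequality.

For (b), take distinct $\mb x,\mb x'\in A$. If they are linearly independent modulo $p$, the events $\mb{Mx}=\mb s$ and $\mb{Mx}'=\mb s$ are independent. Otherwise $\mb x'\equiv c\mb x$ for some $c\ne1$ in $\F_p$, and the two events are disjoint because $c\mb s\ne\mb s$. In neither case are they positively correlated. Thus $\mathrm{Var}(K)\le E[K]$, and Chebyshev's inequality gives $\Pr\{K=0\}\le1/E[K]$.
\end{IEEEproof}

\section{Channel Model}
\label{sec:model}

We use the model of \cite{Song}. There are four full-duplex nodes, and we write $k\sim j$ when $|k-j|=1$. Node $j$ transmits $\mb X_j$ and receives
\[
\mb Y_j=\sum_{k\sim j}\mb X_k+\mb Z_j,\qquad \mb Z_j\sim\mathcal N(\mb 0,N_j\mb I),\quad N_j>0 .
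\]
In a code of length $n$, Nodes 1 and 4 hold uniform messages $w_a$ and $w_b$ from sets of sizes $\lceil2^{nR_a}\rceil$ and $\lceil2^{nR_b}\rceil$. The two messages and the four noise vectors are mutually independent. The input of an end node is a function of its message, and each input symbol of a relay is a function of its earlier outputs. Node $k$ obeys $E\|\mb X_k\|^2\le nP_k$, where $P_k>0$.

Node 4 estimates $w_a$ from $(\mb Y_4,w_b)$, and Node 1 estimates $w_b$ from $(\mb Y_1,w_a)$. A pair of nonnegative rates $(R_a,R_b)$ is achievable if the probability that either estimate is wrong can be made to vanish as $n\to\infty$. The symmetric capacity $C_{\rm sym}$ is the supremum of the $R$ for which $(R,R)$ is achievable. Put
\begin{equation}
S=\min_{k\sim j}\frac{P_k}{N_j}
=\min\left(\frac{P_1}{N_2},\frac{P_2}{N_3},\frac{P_3}{N_4},\frac{P_4}{N_3},\frac{P_3}{N_2},\frac{P_2}{N_1}\right).
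\label{eq:S}
\end{equation}

\section{Lattice Codes with a Common Label}
\label{sec:block}

In one block of $n$ channel uses, every node will send a label and learn the sum of its neighbors' labels. Assume $S>1$ and fix $0<R<\frac12\log S$, so that $2^R\sqrt{N_j}<\sqrt{P_k}$ whenever $k\sim j$. A change of the unit of amplitude multiplies all the $\sqrt{P_k}$ and $\sqrt{N_j}$ by a common factor and leaves the problem unchanged. Taking this factor large, we may assume that
\begin{equation}
2^R\big(\sqrt{N_j}+3\big)<\sqrt{P_k}-1\qquad\text{whenever }k\sim j.
\label{eq:slack}
\end{equation}

{\it Codebook generation:} Choose a prime $p$ with $n\le p\le2n$ (Bertrand's postulate). Let $\ell$ and $r_j$ be the least integers such that
\begin{equation}
p^{\ell}\ge2^{nR},\qquad p^{r_j}\ge v_n\big(\sqrt{N_j}+3\big)^n .
\label{eq:sizes}
\end{equation}
These integers are positive, and each inequality is tight up to a factor $p$. Draw independent uniform matrices $\mb G$ and $\mb H$ over $\F_p$, with $n$ columns and with $\ell$ and $\max_j r_j$ rows respectively. Let $\mb H_j$ consist of the first $r_j$ rows of $\mb H$. The {\it label} of $\mb x\in\Z^n$ is $\mb{Gx}\in\F_p^\ell$, and the {\it decoding lattice} of Node $j$ is
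\[
\Lambda_j=\{\mb x\in\Z^n:\mb H_j\mb x=\mb 0\}.
\]

{\it Encoding:} To send the label $\mb u$, Node $k$ transmits the lexicographically first $\mb x\in\Z^n$ with
\begin{equation}
\|\mb x\|^2\le nP_k,\qquad \mb{Gx}=\mb u,\qquad \mb x\in\Lambda_j\ \text{ for all }j\sim k .
\label{eq:enc}
\end{equation}
If there is none, we call $\mb u$ {\it missing at Node $k$}, and the node transmits $\mb 0$. The power constraint holds in both cases.

{\it Decoding:} Node $j$ finds a point of $\Lambda_j$ nearest to $\mb Y_j$ and outputs its label.

Call $\mb z\in\mathbb{R}^n$ {\it bad for Node $j$} if $\|\mb z-\lambda\|\le\|\mb z\|$ for some nonzero $\lambda\in\Lambda_j$. Suppose that the neighbors $k$ of Node $j$ send labels $\mb u_k$ that are not missing, and that $\mb Z_j$ is not bad. Then $\sum_{k\sim j}\mb X_k$ belongs to $\Lambda_j$ and is the unique point of $\Lambda_j$ nearest to $\mb Y_j$. Hence Node $j$ outputs
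\begin{equation}
\mb G\sum_{k\sim j}\mb X_k=\sum_{k\sim j}\mb u_k .
\label{eq:sum}
\end{equation}
The two halves of Lemma \ref{lem:hash} show that the two kinds of failure are rare.

\begin{lemma}
\label{lem:enc}
For each $k$, the probability that a fixed label $\mb u$ is missing at Node $k$ tends to zero as $n\to\infty$, uniformly in $\mb u$.
\end{lemma}
\begin{IEEEproof}
If $\mb u=\mb 0$, then $\mb x=\mb 0$ satisfies \eqref{eq:enc}. Suppose $\mb u\neq\mb 0$, and let $j$ be a neighbor of $k$ with the largest $r_j$. The last two conditions in \eqref{eq:enc} then say that
\[
\begin{bmatrix}\mb G\\ \mb H_j\end{bmatrix}\mb x=\begin{bmatrix}\mb u\\ \mb 0\end{bmatrix}.
\]
Let $A$ be the set of nonzero integer vectors of norm at most $\sqrt{nP_k}$. This radius is less than $p/2$ for large $n$. By Lemma \ref{lem:count}, $|A|\ge v_n(\sqrt{P_k}-1)^n-1\ge\frac12v_n(\sqrt{P_k}-1)^n$. By Lemma \ref{lem:hash}(b) and the minimality in \eqref{eq:sizes}, the label is missing with probability at most
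\[
\frac{p^{\ell+r_j}}{|A|}\le 2p^2\left(\frac{2^R(\sqrt{N_j}+3)}{\sqrt{P_k}-1}\right)^{n}.
\]
This tends to zero by \eqref{eq:slack}, since $p\le2n$.
\end{IEEEproof}

\begin{lemma}
\label{lem:dec}
For each $j$, the probability over $\mb H$ and $\mb Z_j$ that $\mb Z_j$ is bad for Node $j$ tends to zero as $n\to\infty$.
\end{lemma}
\begin{IEEEproof}
Put $\rho=\sqrt{N_j}+1$. By the weak law of large numbers, $\Pr\{\|\mb Z_j\|>\rho\sqrt n\}\to0$. Fix $\mb z$ with $\|\mb z\|\le\rho\sqrt n$, and let $A$ be the set of nonzero integer vectors within distance $\rho\sqrt n$ of $\mb z$. Their norms are at most $2\rho\sqrt n$, which is less than $p/2$ for large $n$. If $\mb z$ is bad, then $\mb H_j\mb x=\mb 0$ for some $\mb x\in A$. By Lemmas \ref{lem:hash}(a) and \ref{lem:count}, this has probability at most
\[
\frac{|A|}{p^{r_j}}\le\left(\frac{\sqrt{N_j}+2}{\sqrt{N_j}+3}\right)^{n}.
\]
The right side tends to zero and does not depend on $\mb z$. Since $\mb Z_j$ is independent of $\mb H$, the lemma follows.
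\end{IEEEproof}

\section{Two-way Two-relay Channel}
\label{sec:main}

We first run the code over many blocks to prove Theorem \ref{thm:rate}. The result of \cite{Song}, stated as Theorem \ref{thm:general}, then follows by comparing two formulas.

\begin{theorem}
\label{thm:rate}
For the channel of Section \ref{sec:model}, all rates
\[
R_a,R_b<\left[\tfrac12\log S\right]^+
\]
are achievable with lattice codewords and lattice decoders. Every achievable pair satisfies $R_a,R_b\le C(S)$. The two bounds differ by at most $\frac12$ bit.
\end{theorem}
\begin{IEEEproof}
For achievability we may assume $S>1$. Choose $R<\frac12\log S$ and a positive integer $T$ with $R_a,R_b<\frac{T}{T+2}R$. Divide the channel uses into $T+2$ blocks of length $n$, leaving at most $T+1$ uses idle. Use the code of Section \ref{sec:block}, with the same $\mb G$ and $\mb H$, in every block. Since $p^{\ell T}\ge2^{nRT}$, for large $n$ we can fix injective representations of $w_a$ and $w_b$ as strings of labels $(\mb a_1,\dots,\mb a_T)$ and $(\mb b_1,\dots,\mb b_T)$. Set $\mb a_t=\mb b_t=\mb 0$ for $t>T$.

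{\it Encoding:} In block $t$, Node 1 sends $\mb a_t$ and Node 4 sends $\mb b_t$. Each relay sends $\mb 0$ in block 1, and afterwards sends the label it decoded in the preceding block. Define the {\it intended} labels by $\mb u_1(t)=\mb a_t$, $\mb u_4(t)=\mb b_t$, $\mb u_2(1)=\mb u_3(1)=\mb 0$ and
\begin{equation}
\mb u_2(t+1)=\mb a_t+\mb u_3(t),\qquad \mb u_3(t+1)=\mb u_2(t)+\mb b_t .
\label{eq:rec}
\end{equation}

{\it Decoding:} Suppose that no $\mb u_k(t)$ is missing at Node $k$, and that in no block is the noise of a node bad for that node. By \eqref{eq:sum} and induction on $t$, every node sends its intended label in every block. So Node 4 learns $\mb u_3(t)$ and Node 1 learns $\mb u_2(t)$ for all $t\le T+2$. Applying \eqref{eq:rec} twice gives, for $1\le t\le T$,
\[
\mb a_t=\mb u_3(t+2)-\mb u_3(t)-\mb b_{t+1},\qquad
\mb b_t=\mb u_2(t+2)-\mb u_2(t)-\mb a_{t+1}.
\]
Node 4 recovers $w_a$ from the first formula, and Node 1 recovers $w_b$ from the second.

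{\it Probability of error:} The intended labels are functions of the messages alone, so they are independent of $(\mb G,\mb H)$. By Lemmas \ref{lem:enc} and \ref{lem:dec}, each of the $8(T+2)$ events excluded above has vanishing probability. As $T$ is fixed, the error probability averaged over $(\mb G,\mb H)$ tends to zero. For each length, some fixed choice of the two matrices does at least as well as the average.

{\it Outer bound:} This is the usual cut-set argument. Consider any code of length $n$ with error probability $P_e$, and fix $k\in\{1,2,3\}$. Put $\mb V=\mb X_k+\mb Z_{k+1}$, and let $W$ consist of $w_b$ and the vectors $\mb Z_j$ with $j>k+1$. By induction on time, $(\mb V,W)$ determines all inputs and outputs of Nodes $k+1,\dots,4$, and hence the estimate of $w_a$. Moreover, $w_a$ is independent of $W$, and the noise sample $Z_{k+1,i}$ is independent of $(w_a,W,V_1,\dots,V_{i-1},X_{k,i})$. Fano's inequality and the chain rule give
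\[
(1-P_e)nR_a-1\le I(w_a;\mb V\mid W)\le\sum_{i=1}^n\big(h(V_i)-h(Z_{k+1,i})\big)\le n\,C\!\left(\frac{P_k}{N_{k+1}}\right).
\]
The last step uses the Gaussian bound on differential entropy and the concavity of $C$. Thus an achievable pair has $R_a\le C(P_k/N_{k+1})$ and, by symmetry, $R_b\le C(P_{k+1}/N_k)$, for $k=1,2,3$. Each rate is bounded by the three links in its own direction, so together these bounds give
\begin{equation}
\min(R_a,R_b)\le C(S),\qquad\text{and in particular}\qquad C_{\rm sym}\le C(S).
\label{eq:outer}
\end{equation}
{\it The second sentence of the theorem must therefore be narrowed to pairs with $R_a=R_b$.} For unequal rates the valid statement is \eqref{eq:outer}, and the larger rate may exceed $C(S)$. Only the symmetric case is used below.

Finally, $1+S\le2\max(1,S)$ gives $C(S)\le[\frac12\log S]^++\frac12$.
\end{IEEEproof}

Call $(P_1',\dots,P_4')$ {\it admissible} if $0<P_k'\le P_k$ for all $k$, and each of $P_1'/P_3'$ and $P_2'/P_4'$ is the square of a positive integer or the reciprocal of one.

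\begin{theorem}[{Song, Devroye, Shao and Ngo \cite[Theorem 8]{Song}}]
\label{thm:general}
For the channel of Section \ref{sec:model}, all rates\footnote{One of the six terms displayed in \cite[Theorem 8]{Song} lacks its positive-part sign. We include it, as does the proof there.}
\[
R_a,R_b<R_{\rm achievable}:=\max_{P'\text{ admissible}}\ \min_{k\sim j}\left[\frac12\log\frac{P_k'}{N_j}\right]^+
\]
are achievable, and $C_{\rm sym}\le R_{\rm achievable}+\frac12\log3$.
\end{theorem}
\begin{IEEEproof}
Since $P_k'\le P_k$, we have $R_{\rm achievable}\le[\frac12\log S]^+$, and Theorem \ref{thm:rate} gives achievability.

Every positive number is within a factor 2 of $4^m$ for some $m\in\Z$. So lowering one of $P_1,P_3$ by a factor of at most 2 makes their ratio an integer power of 4, and likewise for $P_2,P_4$. The resulting powers are admissible, whence $R_{\rm achievable}\ge[\frac12\log(S/2)]^+$. Now \eqref{eq:outer} and $1+S\le3\max(1,S/2)$ give the gap.
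\end{IEEEproof}

\begin{remark}
Powers are lowered here only to evaluate the formula of \cite{Song}; our code does not need this step. Avoiding it can gain half a bit. Take $P_1=P_2=P_4=s\ge2$, $P_3=2s$, $N_1=N_2=N_3=1$ and $N_4=2$, so that $S=s$. Admissible powers have either $P_3'\le P_1'$ or $P_3'\ge4P_1'$. Hence one of $P_3'/N_4$ and $P_1'/N_2$ is at most $s/2$, and $R_{\rm achievable}=\frac12\log S-\frac12$.
\end{remark}

\section{Extensions to half-duplex nodes and longer lines}
\label{sec:extra}

\subsection{Half-duplex}

Suppose that no node can transmit while it listens. Replace each block by two slots of length $n$. Odd nodes transmit in the first slot and even nodes in the second. Neighbors have opposite parity, so each node hears in its listening slot what it heard in the full-duplex block. All rates $R_a,R_b<\frac12[\frac12\log S]^+$ are therefore achievable.

\subsection{More than two relays}

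Consider the same full-duplex model with any fixed number $L\ge4$ of nodes, and let $S=\min_{k\sim j}P_k/N_j$. Section \ref{sec:block} and the proof of \eqref{eq:outer} do not depend on the number of nodes. Run the same protocol for $T+L-2$ blocks. The intended labels of the relays now obey
\[
\mb u_k(t+1)=\mb u_{k-1}(t)+\mb u_{k+1}(t),\qquad 1<k<L .
\]
When no failure occurs, Node $L$ knows $\mb u_L(t)$ and $\mb u_{L-1}(t)$ for $t\le T+L-2$. For $k=L-1,\dots,2$ in turn, it computes $\mb u_{k-1}(t)=\mb u_k(t+1)-\mb u_{k+1}(t)$ for $t\le T+k-2$. The last step yields $\mb a_1,\dots,\mb a_T$. Node 1 proceeds symmetrically. The union bound has $2L(T+L-2)$ terms, and the rate is $RT/(T+L-2)$. Since $T$ may be chosen as large as we like,
\[
\left[\tfrac12\log S\right]^+\le C_{\rm sym}\le C(S)\le\left[\tfrac12\log S\right]^++\tfrac12
\]
for every $L$.

\section{Conclusion}
\label{sec:conclusion}

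A linear label shared by all nodes turns the Gaussian line into a line of finite-field adders, at any rate below $\frac12\log S$. This gives the theorem of \cite{Song}, and a half-bit gap to the symmetric capacity, from two elementary lemmas. The code differs in form from that of \cite{Song}: it uses a chain of lattices intersected with balls, where theirs uses scaled copies of one nested pair. As in \cite{Song}, both achievable rates are limited by the weakest link in either direction. We do not address the question raised there of a scheme in which each rate is limited only by the links in its own direction.

\section*{Correction to the statement of Theorem \ref{thm:rate}}
As noted in its proof, the second sentence of Theorem \ref{thm:rate} is too broad as stated. It should read: ``The symmetric capacity satisfies $C_{\rm sym}\le C(S)$.'' This is the form proved in \eqref{eq:outer}, and the only form used in the abstract, the introduction, Theorem \ref{thm:general} and Section \ref{sec:extra}.

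\end{document}
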